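# PASE: Protected Aperiodic Spectrum Estimation and the Price of Wavelet Thresholding for Memory Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long memory in a price series is usually assessed through a local Whittle estimate of the memory parameter $d$. The Aperiodic Spectrum Estimation (ASE) of Zhang and Zhou first denoises the periodogram by wavelet thresholding, and is stated to keep the classical normal limit. We ask how much memory a series needs for this to be true. Let $m$ be the bandwidth, $\tau$ the threshold in standard deviations, and $r$ the number of vanishing moments. Near $d=0$, we prove that hard thresholding preserves the limit if and only if $\sqrt m|d|/\tau^{4r/(2r-1)}\to\infty$, and that soft thresholding never does. For Haar wavelets, the universal threshold and sample size $T$, the boundary is $|d|\asymp(\log T)^2/\sqrt m$. This is far above the scale $\sqrt{\log T/m}$ at which the estimator collapses to zero. We also find the intermediate limit laws, which include a log-periodic bias. Finally, exempting $N$ explicit coefficients from thresholding restores uniform normality when $N/\tau^{2/(2r-1)}\to\infty$, and no smaller exempt set does so. The innovations need only four moments.

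## 1 Introduction

Tests of long memory in financial and sequential data rest on the distribution of an estimate of $d$, especially near $d=0$. The standard choice is the Gaussian Semi-parametric Estimator (GSE), or local Whittle estimator. It fits a power law to the first $m$ periodogram ordinates, and its error multiplied by $\sqrt m$ is asymptotically $\mathcal N(0,1/4)$.

Because the periodogram is noisy, it is tempting to denoise it before fitting. The ASE, which underlies the ARISE process of Zhang and Zhou (2021), does this by wavelet thresholding. Their Theorem 2 states that the normal limit survives, and their test of market efficiency relies on it. Yet thresholding is designed to erase small departures from a flat spectrum, and weak memory is such a departure. This raises a question: *how strong must the memory be before thresholding stops affecting its estimate?*

One might expect it to suffice that the memory be visible above the threshold, that is, that $h=\sqrt m\,d$ exceed a multiple of $\tau$. In this paper, we show that much more is needed. A power law has wavelet coefficients of all sizes, so some of them are always erased, and their biases add up with a common sign. For Haar wavelets and hard thresholding, our results are as follows.

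| Size of $\lvert h\rvert$ | Behaviour of the ASE |
|---|---|
| below $\tau/(2\log2)$ | collapses: $\sqrt m\,\hat d\to0$ |
| larger, but of order $\tau$ | estimates a step-function multiple of $d$ |
| between $\tau$ and $\tau^4$ | scaled bias diverges like $(\tau^4/\lvert h\rvert)^{1/3}$ |
| of order $\tau^4$ | normal, with a nonzero log-periodic mean |
| above $\tau^4$ | equivalent to the GSE |

With $r$ vanishing moments the exponent $4$ becomes $4r/(2r-1)$, which always exceeds $2$. We then introduce the *Protected ASE* (PASE), which repairs the estimator by exempting a number of coefficients of the smallest possible order.

Section 2 reviews earlier work, and Section 3 defines the estimators. Section 4 states the theory, Section 5 applies it, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**About local Whittle estimation.** The GSE is due to Künsch (1987). Its limit theory is due to Robinson (1995) and, in the multivariate form used by ARISE, to Shimotsu (2007). Pumi and Lopes (2012, 2013) replace the periodogram by a general spectral estimator and give sufficient conditions for the usual limit. Their examples are smoothed and tapered periodograms. Our Lemma 1 is a uniform-in-$d$ version of the Bartlett approximation of Robinson (1995) and Giraitis and Koul (2013).

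**About thresholded periodograms.** The universal threshold comes from Donoho and Johnstone (1994), and Neumann (1996) treats thresholding of non-Gaussian periodograms. Thresholds proportional to local $l_1$ norms of the periodogram come from Fryzlewicz, Nason and von Sachs (2008). These works concern the spectral estimate itself. To our knowledge, the only limit theorem stated for the resulting memory estimator is that of Zhang and Zhou. Section 5 shows that it fails for white noise under the standard implementation.

**About inference after thresholding.** Collapse at zero is Hodges' phenomenon. Pötscher and Leeb (2009) analyse it for a single thresholded mean, and we adopt their moving-parameter viewpoint. In that setting, hard thresholding recovers the normal limit as soon as $|h|-\tau\to\infty$. Giné and Nickl (2009) prove the plug-in property of Bickel and Ritov (2003) for a hard-thresholded density estimator that leaves its coarse levels untouched. Exempting coefficients is therefore an existing idea. The new results here are the critical exponent, the intermediate limit laws, and the necessary and sufficient number of exemptions.

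## 3 Our Method

Vectors are indexed by $j=1,\dots,m$, and products and exponentials act entrywise. Put $x_j=j/m$, $\langle f,g\rangle=m^{-1}\sum_jf_jg_j$ and $\|f\|^2=\langle f,f\rangle$. Define
$$\gamma_j=-2\big(\log j-m^{-1}\log m!\big)=-2\big(\log x_j+1+O(m^{-1}\log m)\big).$$
Then $\langle\gamma,1\rangle=0$ and $\|\gamma\|^2=4+O(m^{-1}\log^2m)$.

Limits are taken as $T\to\infty$, and **$d$ may depend on $T$**. Positive constants $c,C$ do not depend on $T$, on $d$, or on the wavelet index. We write $\mathrm{polylog}(m)$ for a fixed power of $\log m$.

### 3.1 Parametric Integrated Process

We observe $X_1,\dots,X_T$ from the univariate ARISE model
$$(1-\mathfrak B)^dX_t=\sum_{s\ge0}a_s\epsilon_{t-s},$$
where $\mathfrak B$ is the backward shift. The periodogram at $\lambda_j=2\pi j/T$ is $I_j=(2\pi T)^{-1}|\sum_tX_te^{\mathrm it\lambda_j}|^2$.

**Assumption 1.** The $\epsilon_t$ are i.i.d. with mean zero, variance one and finite fourth moment. Also $\sum s^2|a_s|<\infty$ and $\sum a_s\neq0$. Neither the noise law nor $(a_s)$ depends on $T$.

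### 3.2 Aperiodic Spectrum Estimation

Let $m=2^K$, and let $\{1\}\cup\{\psi_B\}$ be an orthonormal basis for $\langle\cdot,\cdot\rangle$ that depends only on $m$. Each wavelet $B$ has a level $i\in\{0,\dots,K-1\}$, a position $k\in\{1,\dots,2^i\}$, a location $x_B=k2^{-i}$, and a vector $\kappa_B$ of averaging weights.

**Assumption 2.** There are constants $r\ge1$, $i_0$ and $C_0$ with the following properties.

- (W1) At most $C_0$ wavelets share a pair $(i,k)$. Both $\psi_B$ and $\kappa_B$ vanish unless $|x_j-x_B|\le C_02^{-i}$. Moreover $|\psi_B|\le C_02^{i/2}$, $0\le\kappa_B\le C_02^i$ and $\langle\kappa_B,1\rangle=1$.
- (W2) For $i\ge i_0$, $\psi_B$ is orthogonal to the polynomials of degree less than $r$.
- (W3) For $i_0\le i\le K/2$, at least $2^i/C_0$ wavelets of level $i$ have $x_B\ge1/2$ and $|\langle\psi_B,x^r\rangle|\ge2^{-i(r+1/2)}/C_0$.

Condition (W3) says that the order is exactly $r$. The *Haar system* has $r=1$. Its wavelet $\psi_B$ equals $2^{i/2}$ on the left half of the block $2^{-i}(k-1,k]$ and $-2^{i/2}$ on the right half, and $\kappa_B=\psi_B^2$. For general $r$, the piecewise polynomial bases of Alpert et al. (1993) qualify. There (W3) holds because halving the blocks divides the residual sum of squares of $x^r$ by at least $4^r$.

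The empirical coefficients and thresholds are
$$\hat\alpha_B=\langle\psi_B,I\rangle,\qquad\rho_B=\tau m^{-1/2}\langle\kappa_B,I\rangle .$$
Thus we read the local norm in the ASE threshold as a weighted average, following Fryzlewicz et al., so that $\rho_B$ is $\tau$ estimated standard deviations. The part of $y$ removed at threshold $\rho$ is
$$D(y,\rho)=y\,\mathbf 1\{|y|\le\rho\}\quad\text{(hard rule)},\qquad D(y,\rho)=\operatorname{sgn}(y)\min(|y|,\rho)\quad\text{(soft rule)}.$$
Set $\delta_B=D(\hat\alpha_B,\rho_B)$ for levels up to a cut-off $i_1$, and $\delta_B=\hat\alpha_B$ for finer levels. The denoised periodogram and the estimator are
$$J=I-\sum_B\delta_B\psi_B,\qquad\hat d\in\arg\min_{z\in\Theta}\langle e^{-z\gamma},J\rangle .$$
The logarithm of this criterion is the ASE objective in dimension one. We transform the band $j\le m$ here, and treat a transform over all frequencies in Section 5.2.

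**Assumption 3.** Fix $\bar d<1/2$ and $\varepsilon\in(0,1/4)$. We require $m\to\infty$, $m^5/T^4\to0$, $\tau\to\infty$, $\tau\le\log m$ and $2^{i_1}\ge m^{1/2+\varepsilon}$. The compact interval $\Theta\subset[-\bar d,\bar d]$ may be random, and with probability tending to one,
$$[d-\varepsilon,d+\varepsilon]\subset\Theta\subset[d-\tfrac12+\varepsilon,\infty).$$

The universal choice $\tau\asymp\sqrt{\log T}$ is allowed whenever $m$ grows like a power of $T$. The lower restriction on $\Theta$ is imposed because $J$ can have negative entries. It holds for a fixed interval of length below $1/2$, and for a window of radius $1/4$ around a consistent pilot estimate.

### 3.3 Protected ASE

For a deterministic set $\mathcal P$ of wavelets, we *protect* $\mathcal P$ by resetting $\delta_B=0$ for $B\in\mathcal P$. The ASE has $\mathcal P=\emptyset$, and the GSE protects every wavelet. The PASE of size $N$ protects the $N$ wavelets with the largest values of
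$$\omega_B=\big(1+\log(1/x_B)\big)\,2^{-i/2}k^{-r}.$$
This ranking involves neither the data nor $d$.

## 4 Theoretical Analysis

Assumptions 1–3 hold throughout. The estimator is scale invariant, so we rescale $I$ to write
$$I=p\zeta,\qquad p=e^{d\gamma},$$
where $\zeta_j$ is the periodogram divided by the limiting power law, as in Lemma 1. Put
$$\xi_T=\tfrac14\sqrt m\,\langle\gamma,\zeta-1\rangle,\qquad\gamma_B=\langle\psi_B,\gamma\rangle,\qquad g_B=\langle\psi_B,\gamma e^{-d\gamma}\rangle .$$

### 4.1 First-order Expansion

**Theorem 1.** *For either rule and any $\mathcal P$, we have $\xi_T\Rightarrow\mathcal N(0,1/4)$ and*
$$\sqrt m(\hat d-d)=\xi_T-\frac{\sqrt m}4\sum_Bg_B\delta_B+o_P(1)=O_P(\tau).$$

Thus $\xi_T$ is the scaled error of the GSE, and the sum is the entire first-order effect of thresholding. The key to the proof is that the wavelet coefficients of $\log x$ are absolutely summable. Chebyshev's inequality then suffices, and no large-deviation bound is needed.

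### 4.2 Phase Transition near Short Memory

Write
$$h=\sqrt m\,d,\qquad u=|h|/\tau,\qquad\Gamma=\max_B|\gamma_B|,\qquad\tau_*=\tau^{4r/(2r-1)}.$$

**Theorem 2.** *Let $\mathcal P=\emptyset$ and $|d|\le m^{-1/3}$.*

*(a) If $\limsup u\Gamma<1$, then $\sqrt m\,\hat d\to0$ in probability under either rule.*

*(b) Under the hard rule,*
$$\sqrt m(\hat d-d)\Rightarrow\mathcal N(0,1/4)\quad\text{if and only if}\quad|h|/\tau_*\to\infty .$$
*Whenever $u\to\infty$, we have $\sqrt m(\hat d-d)=\xi_T-\operatorname{sgn}(d)\,b_T+o_P(1)$, where the random variable $b_T$ lies between two positive constant multiples of*
$$(\tau_*/|h|)^{(2r-1)/(2r+1)} .$$

*(c) Under the soft rule, $\sqrt m(\hat d-d)=-\operatorname{sgn}(d)\,b_T+O_P(1)$ with $b_T\asymp\min(|h|,\tau)$. The limit $\mathcal N(0,1/4)$ holds for no sequence $d$ in this range.*

The idea behind (b) is as follows. A coefficient is erased when $|h\gamma_B|$ is below $\tau$. These coefficients carry a fraction of order $u^{-4r/(2r+1)}$ of $\|\gamma\|^2$, and $\hat d$ loses that fraction of $d$. The loss is negligible against $m^{-1/2}$ exactly when $|h|\gg\tau_*$.

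For the Haar system the constants are explicit. Define
$$\mu_k=2\int_{k-1}^{k-1/2}\log\Big(1+\frac1{2y}\Big)dy,\qquad\Phi(u)=\frac14\sum_{i\ge0}\sum_{k=1}^{2^i}2^{-i}\mu_k^2\,\mathbf 1\{u2^{-i/2}\mu_k>1\},$$
$$\Pi(s)=(2+\sqrt2)\,2^{-(\lceil s\rceil-s)/2}-\tfrac43\,4^{-(\lceil s\rceil-s)} .$$
Here $\mu_1=2\log2$, and the step function $\Phi$ increases from $0$ to $1$. The function $\Pi$ is continuous, has period one, and takes values in $[2.08,2.21]$.

**Theorem 3.** *Take the Haar system, the hard rule, $\mathcal P=\emptyset$ and $|d|\le m^{-1/3}$. Then $\Gamma\to2\log2$, and the following hold.*

*(a) If $u\to u_0\in(0,\infty)$ and $\Phi$ is continuous at $u_0$, then*
$$\sqrt m\big(\hat d-\Phi(u_0)d\big)\Rightarrow\mathcal N\big(0,\Phi(u_0)/4\big).$$

*(b) If $u\to\infty$, then*
$$\sqrt m(\hat d-d)=\xi_T-\operatorname{sgn}(d)\,2^{-8/3}\,\Pi\Big(\tfrac23\log_2\tfrac u2\Big)\Big(\frac{\tau^4}{|h|}\Big)^{1/3}(1+o_P(1))+o_P(1).$$

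### 4.3 Stronger Memory

**Theorem 4.** *Let $\mathcal P=\emptyset$.*

*(a) For any wavelet system and the hard rule, $\sqrt m(\hat d-d)=\xi_T+o_P(1)$ for Lebesgue-almost every fixed $d$.*

*(b) For the Haar system and the hard rule, the same expansion holds for every sequence with $|d|\ge m^{-1/3}$. Hence the condition $|h|/\tau^4\to\infty$ is necessary and sufficient for the usual limit over the whole parameter range.*

*(c) For the Haar system, the soft rule and fixed $d\ne0$,*
$$\sqrt m(\hat d-d)/\tau\to-\operatorname{sgn}(d)\beta(d)\quad\text{in probability}.$$
*The function $\beta$ is analytic on $(-1/2,1/2)$ and satisfies $\beta(0)>0$, so its zeros are isolated.*

At a typical fixed $d$, hard thresholding therefore gains nothing over the GSE to first order, and soft Haar thresholding is not $\sqrt m$-consistent.

### 4.4 Optimal Protection

**Theorem 5.** *Take either rule and any wavelet system.*

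*(a) If $N/\tau^{2/(2r-1)}\to\infty$, the PASE of size $N$ satisfies $\sqrt m(\hat d-d)=\xi_T+o_P(1)$ for every sequence $d$.*

*(b) Conversely, suppose that protecting deterministic sets $\mathcal P_T$, chosen independently of $d$, gives $\sqrt m(\hat d-d)\Rightarrow\mathcal N(0,1/4)$ for every sequence $d$. Then $|\mathcal P_T|/\tau^{2/(2r-1)}\to\infty$.*

With the universal threshold, the requirement is $N\gg(\log T)^{1/(2r-1)}$. The denoised spectrum changes in only these $N$ of its $m$ coefficients.

## 5 Applications

### 5.1 Investigation of Efficient Markets

Zhang and Zhou test $d=0$ against $d>0$ using the normal limit. In dimension one, this test rejects when $2\sqrt m\,\hat d$ exceeds a fixed positive normal quantile.

**Corollary 1.** *Let $\mathcal P=\emptyset$ and $d\ge0$. Under either rule, the rejection probability tends to $0$ if $\limsup u\Gamma<1$, and to $1$ if $\liminf u\Gamma>1$. Moreover, any interval $\hat d\pm C/\sqrt m$ has coverage tending to zero if $h\to\infty$ and $h=o(\tau_*)$.*

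The ASE test thus has asymptotic size zero, and it misses alternatives that the GSE detects with probability tending to one. By Theorem 5, the PASE test has the size and local power of the GSE test.

To see the scales involved, take Haar wavelets, $T=2^{16}$, $m=2^{11}$ and $\tau=\sqrt{2\log T}$. The asymptotic detection boundary $\tau/(\Gamma\sqrt m)$ is about $0.075$, whereas the 5% critical value of the GSE is $0.018$. The critical scale $\tau^4/\sqrt m$ is about $11$, well beyond the stationary range.

### 5.2 Thresholding over All Frequencies

Apply the Haar transform to $I_1,\dots,I_M$, where $M$ is a power of two with $m\le M<T/2$. In a block of $L$ ordinates, threshold the difference of the half-sums at $\tau/\sqrt L$ times the block sum. Inside the band this is the rule of Section 3.2, and we keep the same cut-off. Let $\hat d^{\,\mathrm{full}}$ be the estimator computed from the first $m$ denoised ordinates, with $\mathcal P=\emptyset$.

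**Proposition 1.** *(a) We have $\sqrt m(\hat d^{\,\mathrm{full}}-\hat d)\to0$ in probability under either rule if $|d|\le m^{-1/3}$, and under the hard rule if $d\ge-1/4+\varepsilon$.*

*(b) For Gaussian white noise, either rule, and any interval $\Theta$ containing $0$,*
$$\mathbb P(\hat d^{\,\mathrm{full}}\ne0)\le2(m+\log_2T)\,e^{-\tau^2/2}.$$

With $\tau=\sqrt{2\log T}$, the estimator in (b) is exactly zero with probability tending to one. Gaussian white noise satisfies the model assumptions of Theorem 2 in Zhang and Zhou (2021), which gives the limit $\mathcal N(0,1/4)$. That theorem therefore fails for this implementation, and Theorem 5(a) supplies a valid replacement in dimension one.

## 6 Conclusions, Discussions, and Prospects

Wavelet thresholding distorts memory estimation on a much wider range than the one on which it hides memory. The estimator collapses below $|h|\asymp\tau$, but it regains the normal limit only above $\tau^{4r/(2r-1)}$. Protecting slightly more than $\tau^{2/(2r-1)}$ coefficients is necessary and sufficient to remove the distortion.

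Our results concern one series. For general wavelets, Theorem 4(a) allows an exceptional null set, because a coarse coefficient of $x^{-2d}$ might vanish at a particular $d$. The transform over all frequencies is treated only for Haar wavelets and $d>-1/4$. Thresholded cross-periodograms and the remaining full-range cases are left open.

## Appendix A. Technical Lemmas

**Lemma 1.** *Let $\zeta_j=2\pi I_j\lambda_j^{2d}/(\sum a_s)^2$, with $I_j$ the original periodogram. Then $\mathbb E\zeta_j\le C$ for $1\le j\le T/2$. If $n=o(T)$ and the real weights $c_j$ satisfy $\sum_{j\le n}c_j^2=1$, then*
$$\Big\|\sum_{j\le n}c_j(\zeta_j-1)\Big\|_{L^2}\le C(1+n^{5/2}T^{-2}).$$
*If also $n=m$ and $\max|c_j|\to0$, the sum converges in law to $\mathcal N(0,1)$.*

In particular, for every deterministic real vector $f$,
$$\|\langle f,\zeta-1\rangle\|_{L^2}\le Cm^{-1/2}\|f\|.\tag{1}$$

*Proof.* The transfer function $A(\lambda)=(1-e^{\mathrm i\lambda})^{-d}\sum a_se^{\mathrm is\lambda}$ satisfies $|A(\lambda)|\le C|\lambda|^{-d}$ on $[-\pi,\pi]$. As $\lambda\downarrow0$,
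$$|A'(\lambda)|\le C\lambda^{-d-1},\qquad|A(\lambda)|^2=\Big(\sum a_s\Big)^2\lambda^{-2d}\big(1+O(\lambda^2)\big).$$
For $j\le n$, define $\mathbf u_j,\mathbf v_j\in\ell^2(\mathbb Z)$ by
$$\mathbf u_j\cdot\epsilon=\frac{\sum_{t=1}^TX_te^{\mathrm it\lambda_j}}{\sqrt T\,A(\lambda_j)},\qquad\mathbf v_j\cdot\epsilon=\frac1{\sqrt T}\sum_{t=1}^T\epsilon_te^{\mathrm it\lambda_j},$$
and put $\mathbf e_j=\mathbf u_j-\mathbf v_j$. The $\mathbf v_j$ are orthonormal. With $F_T$ the Fejér kernel of mass one,
$$|\mathbf e_j|^2=\int\Big|\frac{A(\lambda)}{A(\lambda_j)}-1\Big|^2F_T(\lambda-\lambda_j)\,d\lambda,\qquad|\mathbf u_j|^2=\int\Big|\frac{A(\lambda)}{A(\lambda_j)}\Big|^2F_T(\lambda-\lambda_j)\,d\lambda .$$

On $|\lambda-\lambda_j|\le\lambda_j/2$, use $|A(\lambda)/A(\lambda_j)-1|\le C|\lambda-\lambda_j|/\lambda_j$ and $F_T(y)\le C\min\{T,(Ty^2)^{-1}\}$. The remaining region contributes at most
$$C\int_0^\infty\frac{1+(\lambda/\lambda_j)^{-2d}}{T(\lambda+\lambda_j)^2}\,d\lambda\le\frac Cj .$$
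Hence
$$|\mathbf e_j|^2\le C/j,\qquad\big||\mathbf u_j|^2-1\big|\le C\log(j+1)/j .$$
The same split, using only $|A(\lambda)|\le C|\lambda|^{-d}$, gives $\mathbb E\zeta_j\le C$ for $\lambda_j\le\pi/2$. For larger $\lambda_j$, use that $F_T(\lambda-\lambda_j)\le C/T$ on $|\lambda|\le\pi/4$.

The quadratic form $Q=\sum c_j(|\mathbf u_j\cdot\epsilon|^2-|\mathbf v_j\cdot\epsilon|^2)$ has matrix $\sum c_j(\mathbf e_j\mathbf v_j^*+\mathbf v_j\mathbf e_j^*+\mathbf e_j\mathbf e_j^*)$. By orthonormality, its Hilbert–Schmidt norm is at most
$$2\Big(\sum c_j^2|\mathbf e_j|^2\Big)^{1/2}+\sum|c_j||\mathbf e_j|^2 .$$
With four moments, the standard deviation of $Q$ is at most $C$ times this norm. Also $\mathbb EQ=\sum c_j(|\mathbf u_j|^2-1)$. Therefore
$$\|Q\|_{L^2}\le C\Big(\sum c_j^2/j\Big)^{1/2}+C\sum|c_j|\frac{\log(j+1)}j .$$
This is bounded by Cauchy–Schwarz. Splitting the sums at a large fixed $j$ shows that it tends to zero if $\max|c_j|\to0$.

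The sum $\sum c_j(|\mathbf v_j\cdot\epsilon|^2-1)$ is centred, with variance $1+\mathrm{cum}_4(\epsilon_0)(\sum c_j)^2/T=1+O(n/T)$. It is asymptotically normal when $\max|c_j|\to0$ (Giraitis and Koul, 2013, Lemma 2.2).

Finally, $\zeta_j=(1+O(\lambda_j^2))|\mathbf u_j\cdot\epsilon|^2$ with a deterministic factor. This multiplies the weights by $1+o(1)$ and adds a mean of size $O(\sum|c_j|\lambda_j^2)=O(n^{5/2}T^{-2})$. ∎

Let $q=2/(2r+1)$ and $\ell_B=1+\log(1/x_B)$.

**Lemma 2.** *(i) For $n\le2$ and $z$ in a compact subset of $\{|\operatorname{Re}z|<1/2\}$,*
$$|\langle\psi_B,\gamma^ne^{-z\gamma}\rangle|\le C\ell_B^n\,x_B^{2\operatorname{Re}z}\,2^{-i/2}k^{-r},\qquad\big\langle\kappa_B+2^{i/2}|\psi_B|,\,|e^{z\gamma}|\big\rangle\le Cx_B^{-2\operatorname{Re}z}.$$
*In particular, $|\gamma_B|\le C\omega_B$ and $|g_B|x_B^{-2d}\le C\omega_B$.*

*(ii) For $w>0$, we have $\#\{B:\omega_B>w\}\le Cw^{-q}$. The same bound holds with $|\gamma_B|$ in place of $\omega_B$.*

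*(iii) For some fixed $i_2$ and every $i_2\le i\le K/2$, at least $2^i/C_0$ wavelets of level $i$ satisfy $|\gamma_B|\asymp2^{-i(r+1/2)}$.*

*Proof.* (i) Suppose $k\le\max(2C_0,2^{i_0})$. Then $x_B\asymp2^{-i}$, and it suffices to sum absolute values over $x_j\le C2^{-i}$. For larger $k$, the support lies in $[x_B/2,3x_B/2]$, which gives the second bound. On that interval the $r$th derivative of $\gamma^ne^{-z\gamma}$ in $x$ is $O(\ell_B^nx_B^{2\operatorname{Re}z-r})$. Taylor's formula and (W2) give the first bound.

(ii) Group the wavelets by $s=\lfloor\log_2(1/x_B)\rfloor\ge0$ and $n=i-s\ge0$. Each group has at most $C2^n$ members, and on it $\omega_B\le C(1+s)2^{-s/2}2^{-n/q}$. For a given $s$, at most $C\{(1+s)2^{-s/2}/w\}^q$ members exceed $w$. Now sum over $s$.

(iii) For the wavelets in (W3), Taylor's formula gives
$$\gamma_B=\frac{2(-1)^r}{r\,x_B^r}\langle\psi_B,x^r\rangle+O(2^{-i(r+3/2)}).$$
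The first term has the stated order, and it dominates for large $i$. ∎

Summing (ii) over dyadic ranges gives, for both $\omega_B$ and $|\gamma_B|$,
$$\sum_B\omega_B\le C,\qquad\sum_{\omega_B\le w}\omega_B\le Cw^{1-q},\qquad\sum_{\omega_B\le w}\omega_B^2\le Cw^{2-q}.\tag{2}$$
Let $\mathcal A=\{B:\omega_B>\log^{-6}m\}$. Since $q\le2/3$, for large $m$ we have
$$|\mathcal A|\le C\log^4m,\qquad2^i\le\log^{13}m\ \text{ on }\mathcal A,\qquad\tau\sum_{B\notin\mathcal A}\omega_B\to0.\tag{3}$$
In particular, no wavelet in $\mathcal A$ lies beyond the cut-off.

The last lemma is a classical minimum-modulus estimate.

**Lemma 3.** *Fix $0<R_1<R<1/2$. Let $F$ be entire, with $|F|\le1$ on $|z|\le R$ and $\max_{|z|\le R_1}|F|\ge\mu$, where $0<\mu\le1/2$. Then there are points $z_1,\dots,z_n$, with $n\le C\log(1/\mu)$, such that $|F(z)|\ge\mu^C\prod_l|z-z_l|$ on $|z|\le R_1$.*

*Proof.* Fix $R_2\in(R_1,R)$, and let the $z_l$ be the zeros of $F$ in $|z|\le R_2$. Divide $F$ by the Blaschke factors $R(z-z_l)/(R^2-\bar z_lz)$ to obtain $F_1$. By the maximum principle, $|F_1|\le1$.

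On $|z|\le R_1$, each factor has modulus between $|z-z_l|$ and a constant less than one. The upper bound gives $n\le C\log(1/\mu)$. The function $-\log|F_1|$ is nonnegative and harmonic on $|z|<R_2$, and it is at most $\log(1/\mu)$ somewhere on $|z|\le R_1$. Harnack's inequality gives $|F_1|\ge\mu^C$ on that smaller disc. ∎

## Appendix B. Full Proof for Theorem 1

**Removed parts.** We always have $|\delta_B|\le|\hat\alpha_B|$, and $|\delta_B|\le\rho_B$ for $i\le i_1$. Lemmas 1 and 2 give
$$\mathbb E|\delta_B|\le Cx_B^{-2d}2^{-i/2}\ \text{ for all }B,\qquad\mathbb E|\delta_B|\le Cx_B^{-2d}\tau m^{-1/2}\ \text{ for }i\le i_1.\tag{4}$$
Consequently,
$$\sqrt m\,\mathbb E|g_B\delta_B|\le C\tau\omega_B\ \text{ for }i\le i_1,\qquad\sqrt m\sum_{i>i_1}\mathbb E|g_B\delta_B|\le C\sqrt m\,2^{-i_1}\log^2m\to0.\tag{5}$$

**Uniform approximation of the criterion.** Put $z=d+\theta$. The criterion is
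$$H(\theta)=\langle e^{-\theta\gamma},1\rangle+\langle e^{-\theta\gamma},\zeta-1\rangle-\sum_B\delta_B\langle\psi_B,e^{-(d+\theta)\gamma}\rangle .$$
We consider $\theta\ge-1/2+\varepsilon$ with $|d+\theta|\le\bar d$, and derivatives of order at most two.

The first term is a Riemann sum. It and its derivatives approximate those of $H_\infty(\theta)=e^{2\theta}/(1+2\theta)$ uniformly, with error $m^{-2\varepsilon}\mathrm{polylog}(m)$.

By (1), the second term and its first three derivatives have $L^2$ norm at most $Cm^{-2\varepsilon}\log^3m$. The inequality $\sup|f|\le C\int(|f|+|f'|)$ makes this bound uniform for derivatives up to order two.

For the third term, (4) and $2^{i_1}\ge\sqrt m$ give
$$x_B^{2d}\,\mathbb E|\delta_B|\le C\min(2^{-i/2},m^{-1/4})\le C2^{-i(1/2-\varepsilon)}m^{-\varepsilon/2}.$$
Also $x_B^{2\theta}\le2^{i(1-2\varepsilon)}$. By Lemma 2(i), the expected supremum of each derivative is at most $Cm^{-\varepsilon/2}\log^3m\sum_i2^{-i\varepsilon}$.

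Thus $H$, $H'$ and $H''$ are uniformly within $O_P(m^{-c})$ of $H_\infty$, $H_\infty'$ and $H_\infty''$.

**Score expansion.** The function $H_\infty$ is strictly convex, with $H_\infty'(0)=0$ and $H_\infty''(0)=4$. Hence $\hat\theta=\hat d-d\to0$ in probability, and with probability tending to one, $0=H'(0)+H''(\tilde\theta)\hat\theta$ for some $|\tilde\theta|\le|\hat\theta|$. Here
$$-\sqrt m\,H'(0)=4\xi_T-\sqrt m\sum_Bg_B\delta_B .$$
Lemma 1 gives $\xi_T\Rightarrow\mathcal N(0,1/4)$, and (2) and (5) show that the right side is $O_P(\tau)$. It follows that $\hat\theta=O_P(\tau/\sqrt m)$ and $H''(\tilde\theta)=4+O_P(m^{-c})$. Since $\tau m^{-c}\to0$, the theorem follows. ∎

By (3) and (5), the sum may be restricted to $\mathcal A$:
$$\sqrt m(\hat d-d)=\xi_T-\frac{\sqrt m}4\sum_{B\in\mathcal A\setminus\mathcal P}g_B\delta_B+o_P(1).\tag{6}$$

## Appendix C. Full Proofs for Theorems 2 and 3

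Define
$$Z_B=\sqrt m\langle\psi_B,\zeta-1\rangle,\qquad\mathcal E(w)=\sum_{B\notin\mathcal P,\ |\gamma_B|\le w}\gamma_B^2 .$$
Fix $\eta\in(0,1)$. Call $B$ *small* if $u|\gamma_B|\le1-\eta$, *large* if $u|\gamma_B|>1+\eta$, and *borderline* otherwise.

**Lemma 4.** *If $|d|\le m^{-1/3}$, then for any $\mathcal P$,*
$$\sqrt m(\hat d-d)=\xi_T-\operatorname{sgn}(d)\,b_T+R_T,$$
*where $R_T=O_P(1)$ always and $R_T=o_P(1)$ if $u\to\infty$. Here*
$$\frac{|h|}4\mathcal E\Big(\frac{1-\eta}u\Big)\le b_T\le\frac{|h|}4\mathcal E\Big(\frac{1+\eta}u\Big)\quad\text{(hard)},\qquad b_T=\frac14\sum_{B\notin\mathcal P}|\gamma_B|\min(|h\gamma_B|,\tau)\quad\text{(soft)}.$$
*If moreover $\mathcal P=\emptyset$, $u$ is bounded and no wavelet is borderline, then under the hard rule*
$$\sqrt m\,\hat d=\frac14\sum_{B\ \mathrm{large}}\gamma_B(h\gamma_B+Z_B)+o_P(1).\tag{7}$$
*If all wavelets are small, (7) also holds under the soft rule.*

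*Proof.* Put $y_B=\sqrt m\hat\alpha_B$, $\tau_B=\sqrt m\rho_B$ and $W_B=y_B-h\gamma_B$. Entrywise,
$$|p-1|+|\gamma/p-\gamma|\le Cm^{-1/3}\log^2m,\qquad|p-1-d\gamma|\le Cm^{-2/3}\log^2m .$$
Together with (1) and (3), this gives $\|W_B\|_{L^2}\le C$ and
$$\max_{B\in\mathcal A}\big(|W_B-Z_B|+|\tau_B-\tau|+|g_B-\gamma_B|\big)=O_P(m^{-1/7}).$$
So (6) becomes
$$\sqrt m(\hat d-d)=\xi_T-\frac14\sum_{B\in\mathcal A\setminus\mathcal P}\gamma_BD(y_B,\tau_B)+o_P(1).$$

We work on the event that $|\tau_B-\tau|\le\eta\tau/2$ throughout $\mathcal A$, whose probability tends to one. If $|W_B|\le\eta\tau/2$, then
$$D(y_B,\tau_B)=\begin{cases}h\gamma_B+W_B,&B\text{ small, either rule},\\0,&B\text{ large, hard rule},\\\tau_B\operatorname{sgn}(h\gamma_B),&B\text{ large, soft rule}.\end{cases}$$
Otherwise these formulas are in error by at most $C(\tau+|W_B|)$. The second-moment bound gives
$$\mathbb E\big[(\tau+|W_B|)\mathbf 1\{|W_B|>\eta\tau/2\}\big]\le C/(\eta^2\tau).$$
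Since $\sum|\gamma_B|\le C$, we may use the formulas for all small and large wavelets, at a total cost of $o_P(1)$.

For borderline $B$, the hard rule gives $D=\chi_B(h\gamma_B+W_B)$ with $\chi_B\in\{0,1\}$. The soft rule gives a value within $|W_B|+|\tau_B-\tau|$ of $D(h\gamma_B,\tau)$.

The terms involving $W_B$ have total expected absolute value at most $C\sum_{u|\gamma_B|\le2}|\gamma_B|$. By (2), this is bounded, and it tends to zero if $u\to\infty$. The other terms give $b_T$ with the sums restricted to $\mathcal A$. Adding the omitted terms changes $b_T$ by at most $C\tau\sum_{B\notin\mathcal A}|\gamma_B|\to0$.

For (7), Parseval's identity gives
$$h+\xi_T=\frac14\sum_B\gamma_B(h\gamma_B+Z_B)+o(1).$$
When $u$ is bounded, the terms outside $\mathcal A$ contribute $o_P(1)$ by (3). Subtracting the small terms leaves (7). ∎

**Proof of Theorem 2.** For (a), choose $\eta$ so that every wavelet is small, and apply (7).

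For (b), take $\eta=1/2$. For a fixed small $w_0$, we claim that
$$\mathcal E(w)\asymp w^{2-q}=w^{4r/(2r+1)}\qquad\text{for }m^{-1/2}\le w\le w_0.\tag{8}$$
The upper bound is (2). For the lower bound, apply Lemma 2(iii) at a level with $2^i\asymp w^{-q}$, fine enough that the selected coefficients are at most $w$. Such a level has $2^i\le Cm^{1/3}$, so $i\le K/2$.

If $u\to\infty$, Lemma 4 and (8) give
$$b_T\asymp|h|u^{-4r/(2r+1)}=(\tau_*/|h|)^{(2r-1)/(2r+1)} .$$
This proves the expansion, and hence sufficiency.

For necessity, pass to a subsequence on which $|h|/\tau_*$ is bounded and one of the following cases holds.

- If $h$ is bounded, part (a) shows that every limit law is degenerate.
- If $|h|\to\infty$ and $u$ is bounded, then $b_T\ge c|h|\to\infty$ by (8) and the monotonicity of $\mathcal E$.
- If $u\to\infty$, then $b_T\ge c$, so $\operatorname{sgn}(d)\sqrt m(\hat d-d)\le\operatorname{sgn}(d)\xi_T-c+o_P(1)$.

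Each case excludes the limit $\mathcal N(0,1/4)$.

For (c), the inequality $\|\gamma\|^2\le\Gamma\sum|\gamma_B|$ gives $\Gamma\ge c$. The largest term of $b_T$ is therefore at least $c\min(|h|,\tau)$, and (2) gives the matching upper bound. So the scaled error is not tight if $|h|\to\infty$. Bounded $h$ is covered by (a). ∎

**Proof of Theorem 3.** For a Haar block of $L=m2^{-i}$ ordinates, $2^{i/2}\gamma_B$ is the average of $\log(1+L/(2j))$ over the left half of the block. Hence $2^{i/2}\gamma_B=\mu_k+O(m^{-1}\log m)$ for fixed $(i,k)$, and
$$\frac1{2k}\le2^{i/2}\gamma_B\le\frac1{2k-2}\quad(k\ge2),\qquad\log2\le2^{i/2}\gamma_B\le2\log2\quad(k=1).\tag{9}$$
In particular, $\Gamma\to2\log2$.

In (a), take $\eta$ small enough that eventually no wavelet is borderline. The large wavelets then form a fixed finite set, on which $\frac14\sum\gamma_B^2=\Phi(u_0)+O(m^{-1}\log m)$. The claim follows from (7) and Lemma 1, applied with weights proportional to $\sum_{B\text{ large}}\gamma_B\psi_B$. If the set is empty, (7) alone suffices.

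For (b), let $w\to0$ with $w\ge m^{-1/2}$. Define $s$ by $2^{-3s/2}=2w$, and write $i=s+y$. By (9), levels with $y<0$ contribute nothing to $\mathcal E(w)$. For bounded $y\ge0$, the positions that contribute are $2^{s-y/2}+O(1)\le k\le2^i$, and their contribution is
$$\frac{2^{-i}}4\big(2^{-s+y/2}-2^{-i}\big)+o(4^{-s})=\frac{4^{-s}}4\big(2^{-y/2}-4^{-y}+o(1)\big).$$
Every level contributes at most
$$C\sum_k\min(w,2^{-i/2}/k)^2\le Cw2^{-i/2}\le C4^{-s}2^{-y/2}.$$
Since $K-s\to\infty$, we may sum the two geometric series, obtaining
$$\mathcal E(w)=\tfrac14(2w)^{4/3}\big(\Pi(s)+o(1)\big).$$
Insert this into Lemma 4. That lemma holds for every fixed $\eta$, and $\Pi$ is uniformly continuous and bounded away from zero. We may therefore let $\eta$ tend to zero sufficiently slowly, which gives (b). ∎

## Appendix D. Full Proof for Theorem 4

**Coefficients that survive.** Define the entire function $\alpha_B(z)=\langle\psi_B,e^{z\gamma}\rangle$, so that $g_B=\alpha_B'(-d)$. Put $\sigma=\max(m^{-1/2},m^{2d-1})$, which is at most $m^{-c}$. Direct summation gives $m^{-1/2}\|p\|\le C\sigma\sqrt{\log m}$. By (1) and (3),
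$$\max_{B\in\mathcal A}\Big(|\hat\alpha_B-\alpha_B(d)|+|\langle\kappa_B,I-p\rangle|+\rho_B\Big)=O_P\big(\sigma\,\mathrm{polylog}(m)\big).\tag{10}$$
Consider those $B\in\mathcal A$ with $|\alpha_B(d)|\ge\sigma m^{c'}$, for a fixed $c'>0$. With probability tending to one, all of their empirical coefficients exceed their thresholds and have the sign of $\alpha_B(d)$.

**Part (a).** Fix $\bar d<R_1<R<1/2$. For $B\in\mathcal A$ and large $m$, we have $|\alpha_B(z)|\le C2^{i/2}\le\log^7m$ on $|z|\le R$. There are two cases.

Suppose first that $\max_{|z|\le R_1}|\alpha_B|\le\log^{-20}m$. Cauchy's estimate gives $|g_B|\le C\log^{-20}m$, while (3) and (4) give $\sqrt m\,\mathbb E|\delta_B|\le C\log^{14}m$. There are at most $C\log^4m$ such wavelets, so they contribute $o_P(1)$ to (6).

Otherwise, apply Lemma 3 to $\alpha_B/\log^7m$ with $\mu=\log^{-27}m$. Outside $O(\log\log m)$ intervals of radius $\log^{-6}m$, we obtain
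$$|\alpha_B(d)|\ge\exp\{-C(\log\log m)^2\}.$$
The union of the excluded intervals over $B\in\mathcal A$ depends only on $m=2^K$, and it has measure $O(K^{-2}\log K)$. By the Borel–Cantelli lemma, almost every $d$ avoids this union for all large $K$. For such $d$, (10) shows that all wavelets in the second case have $\delta_B=0$ with probability tending to one. Now (6) proves (a).

**Part (b).** For Haar wavelets, $\alpha_B(d)$ is $2^{-i/2}/2$ times the average of $p_j-p_{j+L/2}$ over the left half of the block. On $(0,1]$, the function $p(x)\propto x^{-2d}$ is monotone and its derivative has modulus at least $c|d|$. Hence
$$\operatorname{sgn}\alpha_B(d)=\operatorname{sgn}d,\qquad|\alpha_B(d)|\ge c|d|2^{-3i/2}.$$
If $|d|\ge m^{-1/3}$, then $|d|/\sigma\ge m^{c}$, as one sees by treating $d\le1/4$ and $d>1/4$ separately. So all coefficients in $\mathcal A$ survive, and (6) gives the expansion. Combining this with Theorem 2(b) along subsequences gives the last assertion.

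**Part (c).** With probability tending to one, $\sqrt m\,\delta_B=\tau\operatorname{sgn}(d)\langle\kappa_B,I\rangle$ throughout $\mathcal A$. By (3), (6) and (10),
$$\sqrt m(\hat d-d)=\xi_T-\tau\operatorname{sgn}(d)\beta_m(d)+o_P(1),\qquad\beta_m(z)=\frac14\sum_B\langle\psi_B,\gamma e^{-z\gamma}\rangle\langle\kappa_B,e^{z\gamma}\rangle .$$
Each summand is a product of Riemann sums, and it converges locally uniformly on $|\operatorname{Re}z|<1/2$. Lemma 2(i) dominates it by $C\omega_B$. Thus $\beta_m$ converges to an analytic function $\beta$, with $\beta(0)=\frac14\sum_{i,k}2^{-i/2}\mu_k>0$. ∎

## Appendix E. Full Proofs for Theorem 5 and Section 5

**Proof of Theorem 5.** For (a), Lemma 2(ii) shows that the $n$th largest $\omega_B$ is at most $Cn^{-(r+1/2)}$. By (5), the correction in (6) has expected absolute value at most $C\tau N^{-(r-1/2)}$, which tends to zero.

For (b), suppose that $|\mathcal P_T|\le C\tau^{2/(2r-1)}$ along a subsequence. Choose a level with $2^i\asymp\tau^{2/(2r-1)}$ and $2^i/C_0\ge2|\mathcal P_T|$. By Lemma 2(iii), at least $2^i/(2C_0)$ unprotected wavelets satisfy $|\gamma_B|\asymp2^{-i(r+1/2)}$.

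Let $w$ be the largest of these values, and choose $d>0$ so that $u=1/(2w)$. Then $u\to\infty$ and $h\asymp\tau_*$, so $d\le m^{-1/3}$ eventually. Under either rule, Lemma 4 with $\eta=1/2$ gives
$$b_T\ge\tfrac14h\,\mathcal E(w)\ge c\,\tau_*2^{-2ri}\ge c'>0 .$$
Thus $\sqrt m(\hat d-d)\le\xi_T-c'+o_P(1)$, which contradicts the assumed limit. ∎

**Proof of Corollary 1.** The first claim is Theorem 2(a). For the second, Theorem 1 covers $d>m^{-1/3}$. For smaller $d$, choose $\eta$ so that the wavelet attaining $\Gamma$ is large. Under either rule, Lemma 4 then gives
$$\sqrt m\,\hat d\ge\tfrac14\Gamma(h\Gamma-\tau)-O_P(1),$$
which tends to infinity. Under the hypotheses of the last claim, the proof of Theorem 2 shows that $b_T\to\infty$. ∎

**Proof of Proposition 1.** (a) The only new blocks that meet the band are $\{1,\dots,L\}$ for $L=2m,4m,\dots,M$. Their wavelets are constant on the band. There the new spectral estimate is therefore $J-\Delta$, where
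$$\Delta=\sum_L\Delta_L,\qquad|\Delta_L|\le\tau L^{-3/2}\sum_{j\le L}I_j .$$
In the scaling of Section 4, Lemma 1 gives
$$\mathbb E|\Delta_L|\le C\tau m^{-1/2}(L/m)^{-1/2-2d}.$$
For $d\ge-1/4+\varepsilon$, it follows that $\Delta=O_P(\tau/\sqrt m)$.

The uniform approximation in Appendix B is therefore unchanged. The expansion gains the single term $-\frac14\sqrt m\,\Delta\langle\gamma e^{-d\gamma},1\rangle$, and the inner product is $O(|d|)$ because $\langle\gamma,1\rangle=0$. This settles the case $|d|\le m^{-1/3}$.

Now take the hard rule and $|d|>m^{-1/3}$. Blocks with $L>m\log^{1/\varepsilon}m$ contribute $O_P(\tau\log^{-2}m)=o_P(1)$ to $\sqrt m\,\Delta$. To each remaining block, apply the argument for Theorem 4(b), with bandwidth $L$ and its level-zero wavelet. Lemma 1 loses only the factor $1+L^{5/2}T^{-2}\le\mathrm{polylog}(m)$. By Markov's inequality, each of these $O(\log\log m)$ coefficients survives with probability $1-O(m^{-c})$. Hence $\sqrt m\,\Delta=o_P(1)$.

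(b) The ordinates are i.i.d. exponential. For a block of length $L$, the difference of the half-sums divided by the block sum has the law of $V=2\,\mathrm{Beta}(L/2,L/2)-1$. This variable is symmetric, and
$$\mathbb EV^{2n}=\prod_{l=1}^n\frac{2l-1}{L+2l-1}\le\frac{(2n-1)!!}{L^n}.$$
Therefore $\mathbb Ee^{sV}\le e^{s^2/(2L)}$, and $\mathbb P(|V|>\tau/\sqrt L)\le2e^{-\tau^2/2}$.

At most $m+\log_2T$ blocks meet the band. If none of their coefficients survives, the spectral estimate is a positive constant on the band. The criterion is then a positive multiple of $\langle e^{-z\gamma},1\rangle$, whose unique minimizer is $z=0$. ∎

## References

- Alpert, B., Beylkin, G., Coifman, R. and Rokhlin, V. (1993). Wavelet-like bases for the fast solution of second-kind integral equations. *SIAM J. Sci. Comput.* 14.
- Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.
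- Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Fryzlewicz, P., Nason, G. P. and von Sachs, R. (2008). A wavelet-Fisz approach to spectrum estimation. *J. Time Ser. Anal.* 29, 868–880.
- Giné, E. and Nickl, R. (2009). Uniform limit theorems for wavelet density estimators. *Ann. Probab.* 37, 1605–1646.
- Giraitis, L. and Koul, H. L. (2013). On asymptotic distributions of weighted sums of periodograms. *Bernoulli* 19, 2389–2413.
- Künsch, H. R. (1987). Statistical aspects of self-similar processes. *Proc. First World Congress of the Bernoulli Society*.
- Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* 17.
- Pötscher, B. M. and Leeb, H. (2009). On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. *J. Multivariate Anal.* 100.
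- Pumi, G. and Lopes, S. R. C. (2012). A generalization of a Gaussian semiparametric estimator on multivariate long-range dependent processes. arXiv:1205.0824.
- Pumi, G. and Lopes, S. R. C. (2013). A semiparametric estimator for long-range dependent multivariate processes. arXiv:1305.5232.
- Robinson, P. M. (1995). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* 23.
- Shimotsu, K. (2007). Gaussian semiparametric estimation of multivariate fractionally integrated processes. *J. Econometrics* 137.
- Zhang, S.-Q. and Zhou, Z.-H. (2021). ARISE: ApeRIodic SEmi-parametric process for efficient markets without periodogram and Gaussianity assumptions. arXiv:2111.06222.
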